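# Discrimination of extreme undersmoothing in spline regression: a proof by comparison of volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performance criterion for nonparametric regression should rarely rate the spline that interpolates the noisy data as nearly optimal. Lukas (2014) proved that, for normal errors and under asymptotic assumptions on the design, bias and risk, this happens far less often with the Sobolev error than with the prediction error. We give a simpler proof under the same assumptions, with the same rate and constants. A comparison of the volumes of an ellipsoid and a ball replaces both the stochastic inequality for weighted chi-square sums and the expansion of the incomplete gamma function used in the original proof. The argument covers the Sobolev error itself as well as its discretized form. We also bound the determinant that arises, explicitly and for arbitrary distinct design points.

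## 1. Introduction

Suppose that a function $f$ in the Sobolev space $W^{m,2}[a,b]$, $m\ge1$, is to be recovered from observations

$$
y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$

where $n>m$, $a\le x_1<\dots<x_n\le b$, and the errors are independent $N(0,\sigma^2)$ variables. For $\lambda>0$, the smoothing spline $f_\lambda$ minimizes

$$
n^{-1}\sum_{i=1}^n(y_i-h(x_i))^2+\lambda\|h^{(m)}\|_{L_2}^2
$$

over $h\in W^{m,2}[a,b]$ (Wahba, 1990). Two measures of its quality are the prediction error and the Sobolev error,

$$
T(\lambda)=n^{-1}\sum_{i=1}^n(f_\lambda(x_i)-f(x_i))^2,\qquad
W(\lambda)=\int_a^b(f_\lambda-f)^2\,dG+\kappa\|f_\lambda^{(m)}-f^{(m)}\|_{L_2}^2 .
$$

Here $G$ is the limiting distribution of the design and $\kappa=(b-a)^{2m-1}$. The Sobolev error is often analyzed through its discretized form

$$
\overline W(\lambda)=T(\lambda)+\kappa\|f_\lambda^{(m)}-f_{\rm int}^{(m)}\|_{L_2}^2,
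$$

where $f_{\rm int}$ is the natural spline that agrees with $f$ at the design points.

The limit $f_{0^+}$ of $f_\lambda$ as $\lambda\to0$ interpolates the data. Lukas (2014) judged each criterion by the probability that its value at $f_{0^+}$ is at most a fixed multiple of its minimum risk. His main result, Theorem 4 of that paper, shows that under Assumptions A1, A2, A4 and A5 below, the Sobolev probability is smaller by a factor $\exp\{-\tfrac n2(2m-q)\ln n+O(n)\}$ or less, for an explicit $q\in(0,1)$.

His proof bounds a weighted sum of chi-square variables by means of the inequality of Okamoto (1960), for which Yu (2011) gives proofs based on majorization and log-concavity. The weights are controlled by eigenvalue estimates such as those of Utreras (1988) and Kou (2003). The two resulting chi-square probabilities are then evaluated with the incomplete gamma expansion of Ferreira et al. (2005), and divided. We know of no later proof.

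The point of this paper is that neither probability has to be evaluated. The two events confine the error vector to a ball and, essentially, to an ellipsoid. The ball is so small that the normal density varies across it by a factor of only $e^{o(n)}$, and the theorem is insensitive to such a factor. It is therefore enough to compare volumes, and their ratio is given by a determinant.

Bounding a normal probability by a volume is a standard device in the study of small ball probabilities, a subject going back to Hoffmann-Jørgensen et al. (1979). Products of eigenvalue ratios also govern the comparison theorem of Li (1992), and Burnashev (2018) compares finite quadratic forms by rescaling coordinates. The use of the geometric mean of the eigenvalues in the present problem is due to Lukas (2014). Our contribution is to show that one volume comparison gives both conclusions of his theorem.

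Section 2 contains the comparison (Theorem 1) and a bound on the determinant for arbitrary designs (Theorem 2). In Section 3 we obtain Lukas's theorem (Theorem 3) by two choices of a parameter in Theorem 1. Apart from textbook facts, the only result quoted is the usual formula for the traces of the smoothing matrix and its square, which serves to identify the minimum risks. Section 4 notes two extensions of Theorem 1.

## 2. The two criteria under extreme undersmoothing

### 2.1. A finite-sample comparison

Define the symmetric matrix $K$ by

$$
z^TKz=n\min\{\|h^{(m)}\|_{L_2}^2:\ h\in W^{m,2}[a,b],\ h(x_i)=z_i,\ i=1,\dots,n\}. \tag{1}
$$

The minimum is attained by the natural interpolating spline, and the smoothing matrix is $A=A(\lambda)=(I+\lambda K)^{-1}$ (Wahba, 1990). Write $K=U\operatorname{diag}(\tau_i)U^T$, with $U$ orthogonal and $0=\tau_1=\dots=\tau_m<\tau_{m+1}\le\dots\le\tau_n$. Put

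$$
s=\sigma^2/n,\qquad g_n=\Big(\prod_{i=m+1}^n\kappa\tau_i\Big)^{1/n}.
$$

Throughout, $V$ stands for either $W(0^+)$ or $\overline W(0^+)$. Both $f_{0^+}-f$ and $f_{0^+}-f_{\rm int}$ take the value $\varepsilon_i$ at $x_i$, so (1) gives

$$
T(0^+)=n^{-1}\|\varepsilon\|^2,\qquad V\ge\kappa n^{-1}\varepsilon^TK\varepsilon. \tag{2}
$$

**Theorem 1.** *Let the errors be independent $N(0,\sigma^2)$ variables. For any $n>m$ distinct design points and all $w,t>0$,*

$$
\left(\frac{\Pr(V\le w)}{\Pr(T(0^+)\le t)}\right)^{2/n}\le 4^{1/n}e^{t/\sigma^2}\,\frac{w+2ms}{g_n\,t}. \tag{3}
$$

**Proof.** See the Appendix.

The factor $e^{t/\sigma^2}$ accounts for the variation of the density over the ball. The terms $4^{1/n}$ and $2ms$ account for the null space of $K$. All three will be asymptotically negligible, leaving $w/(g_nt)$.

### 2.2. The size of the determinant

For $d>0$, Stirling's formula gives

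$$
g_n^*(d):=\Big(\prod_{k=1}^{n-m}d(\pi k)^{2m}\Big)^{1/n}\sim d(\pi/e)^{2m}n^{2m}. \tag{4}
$$

We call $d$ *admissible* for a sequence of designs if $g_n\ge(1+o(1))g_n^*(d)$.

The constant $d$ in Lukas's theorem is defined as one for which $\kappa\tau_i\ge d(\pi(i-m))^{2m}$ for all $i>m$. Multiplying these inequalities shows that any such $d$ is admissible. The next result is not needed to recover his theorem with that constant. It shows that an admissible constant can be found without estimating individual eigenvalues.

**Theorem 2.** *For any $n>m$ distinct design points in $[a,b]$,*

$$
g_n^{\,n}\ge\big(n(n-m)^{2m-1}\big)^{n-m}.
$$

*In particular, $d=(e/\pi)^{2m}$ is admissible for every sequence of designs.*

**Proof.** See the Appendix.

For cubic splines this gives $d=(e/\pi)^4\approx0.56$. The explicit value that Lukas takes from Kou (2003), for equally spaced points, is $1-\pi^2/18\approx0.45$. A larger $d$ improves the bounds below.

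## 3. Asymptotic discrimination of extreme undersmoothing

### 3.1. Assumptions and risks

We keep the labels of Lukas (2014), whose Assumption A3 is contained in A4. The function $f$ and the variance $\sigma^2$ are fixed.

**Assumption A1.** The errors are independent $N(0,\sigma^2)$ variables.

**Assumption A2.** The distribution function $G$ belongs to $C^\infty[a,b]$, and $G'>0$ on $[a,b]$. Either the empirical distribution function of the design is uniformly within $O(1/n)$ of $G$ (Case A), or the design is a random sample from $G$ (Case B).

In Case B we condition on the design. Limits are then understood in the same sense, almost surely or in probability, as the expansions below.

Let $\alpha_n$ be the lower cut-off for $\lambda$ used by Nychka (1990) and Lukas (2014). It is of order $n^{-4m/5}$ in Case A and $n^{-2m/5}$ in Case B, times a positive power of $\ln n$. Minimum risks are taken over $\lambda\ge\alpha_n$. Lukas assumes the following expansions on that whole range, but we need them only on $I_n=[\alpha_n,1/\ln n]$.

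With $\mathbf f=(f(x_1),\dots,f(x_n))^T$, the squared biases are

$$
b^2(\lambda)=n^{-1}\|(I-A)\mathbf f\|^2,\qquad b_1^2(\lambda)=\kappa\|Ef_\lambda^{(m)}-f_{\rm int}^{(m)}\|_{L_2}^2 .
$$

**Assumption A4.** For some $c,c_1>0$, one of the following holds uniformly on $I_n$:

(a) $b^2(\lambda)\sim c\lambda^p$ and $b_1^2(\lambda)\sim c_1\lambda^{p-1}$, where $1<p\le2$;

(b) $b^2(\lambda)\sim c\lambda^2$ and $b_1^2(\lambda)\sim c_1\lambda^2$, in which case we put $p=2$.

**Assumption A5.** Uniformly on $I_n$, $EW(\lambda)\sim E\overline W(\lambda)$.

Let $\nu=1/(2m)$. We quote the following trace formula (Nychka, 1990; see also Lukas et al., 2012). Under A2, for $k=1,2$ and uniformly on $I_n$,

$$
\operatorname{tr}A^k\sim\alpha l_k\lambda^{-\nu},\qquad
\alpha=\pi^{-1}\int_a^b(G')^{\nu}dx,\qquad l_k=\int_0^\infty(1+x^{2m})^{-k}dx. \tag{5}
$$

The natural spline $f_\lambda-f_{\rm int}$ has values $Ay-\mathbf f$ at the design points, and $\lambda AKA=A-A^2$. Hence

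$$
ET=b^2+s\operatorname{tr}A^2,\qquad E\overline W=ET+b_1^2+\kappa s\lambda^{-1}\operatorname{tr}(A-A^2).
$$

Put $(r,c_*)=(p-1,c_1)$ under A4(a) and $(r,c_*)=(2,c+c_1)$ under A4(b). Then, uniformly on $I_n$,

$$
ET(\lambda)\sim c\lambda^p+\alpha l_2s\lambda^{-\nu},\qquad
EW(\lambda)\sim c_*\lambda^r+\kappa\alpha(l_1-l_2)s\lambda^{-1-\nu}. \tag{6}
$$

Let $R_T$ and $R_W$ be the minima over $\lambda>0$ of the two right-hand sides. These are the asymptotic minimum risks used by Lukas. For positive arguments, differentiation gives

$$
M(u,j,v,k):=\min_{\lambda>0}(u\lambda^j+v\lambda^{-k})=(j+k)(u/k)^{k/(j+k)}(v/j)^{j/(j+k)}.
$$

Therefore

$$
R_T=M(c,p,\alpha l_2,\nu)\,s^{p/(p+\nu)},\qquad R_W/R_T=Hs^{-q}, \tag{7}
$$

where

$$
H=\frac{M(c_*,r,\kappa\alpha(l_1-l_2),1+\nu)}{M(c,p,\alpha l_2,\nu)}
$$

and

$$
q=\frac p{p+\nu}-\frac r{r+1+\nu}=
\begin{cases}
2m/(2mp+1)&\text{under A4(a)},\\
8m^2/((4m+1)(6m+1))&\text{under A4(b)}.
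\end{cases}
$$

In both cases $0<q<1$.

### 3.2. Asymptotic comparison of the criteria

Fix $D>0$. The probabilities of failing to discriminate extreme undersmoothing, and their versions with the asymptotic risks, are

$$
P_T=\Pr(T(0^+)\le D\min ET),\qquad \tilde P_T=\Pr(T(0^+)\le DR_T),
$$

$$
P_V=\Pr(V\le D\min EW),\qquad \tilde P_V=\Pr(V\le DR_W).
$$

**Theorem 3** (Lukas, 2014, Theorem 4). *Assume A1, A2, A4 and A5. Let $d$ be admissible, and put*

$$
\gamma_n=n^q/g_n^*(d)\sim d^{-1}(e/\pi)^{2m}n^{-(2m-q)}.
$$

*There is a sequence $\tilde H=H(1+o(1))$ such that, for all sufficiently large $n$,*

$$
P_V\le\Pr\big(T(0^+)/\min ET\le D\tilde H\sigma^{-2q}\gamma_n\big). \tag{8}
$$

*Moreover, for each $\delta>0$ and all sufficiently large $n$,*

$$
\frac{\tilde P_V}{\tilde P_T}\le\exp\Big\{-\frac n2\Big[(2m-q)\ln n-\ln\big(d^{-1}(e/\pi)^{2m}(1+\delta)H\sigma^{-2q}\big)\Big]\Big\}, \tag{9}
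$$

*and the same bound holds for $P_V/P_T$.*

**Proof.** See the Appendix.

Inequalities (8) and (9) are (30) and (33) of Lukas (2014). The bound for $P_V/P_T$ comes at no extra cost. Since $R_T$ and $R_W$ are explicit, (9) itself does not depend on the trace formula. The proof also applies with $\min E\overline W$ in place of $\min EW$, and A5 is then unnecessary.

**Remark 1.** The size of $\tilde P_T$, which is the subject of Theorem 3 of Lukas (2014), is not needed here. Its leading term is also elementary. With $k=n/2$ and $\xi=DR_T/\sigma^2\to0$, repeated integration by parts of the chi-square density gives

$$
\tilde P_T=\frac{(k\xi)^ke^{-k\xi}}{\Gamma(k+1)}\sum_{j\ge0}\frac{(k\xi)^j}{(k+1)\cdots(k+j)}.
$$

For $\xi<1$ the sum lies between $1$ and $(1-\xi)^{-1}$. Stirling's formula then yields $\tilde P_T\sim(\pi n)^{-1/2}\exp\{-\tfrac n2(\xi-1-\ln\xi)\}$.

## 4. Extensions to other estimators

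The proof of Theorem 1 uses only (2) and the normality of the errors. Consequently (3) holds for the prediction and Sobolev errors of any estimator in $W^{m,2}[a,b]$ that interpolates the data, whether or not it is linear.

The same inequality holds for thin-plate interpolating splines, provided that $f$ has finite thin-plate seminorm and the Sobolev error includes the square of that seminorm. One takes $\kappa=1$, defines $K$ by (1) with that seminorm, and replaces $m$ in (3) and in $g_n$ by the nullity of $K$. We do not consider the asymptotic behavior of $g_n$ or of the risks in that setting.

## Appendix

**Proof of Theorem 1.** The vector $Z=U^T\varepsilon$ is $N(0,\sigma^2I)$. Put $\mu_i=1$ for $i\le m$ and $\mu_i=\kappa\tau_i$ for $i>m$, so that $\prod_i\mu_i=g_n^n$. Let $u=w+2ms$, and consider the ellipsoid and ball

$$
\mathcal E=\Big\{z:\sum_{i=1}^n\mu_iz_i^2\le nu\Big\},\qquad \mathcal B=\{z:\|z\|^2\le nt\}.
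$$

By Markov's inequality, the event $\sum_{i\le m}Z_i^2\le2m\sigma^2$ has probability at least $1/2$. It is independent of $Z_{m+1},\dots,Z_n$, so (2) gives

$$
\Pr(V\le w)\le\Pr\Big(\sum_{i>m}\mu_iZ_i^2\le nw\Big)\le2\Pr(Z\in\mathcal E).
$$

Also $\Pr(T(0^+)\le t)=\Pr(Z\in\mathcal B)$.

The density $\varphi$ of $Z$ is at most $\varphi(0)$ everywhere and at least $\varphi(0)e^{-nt/(2\sigma^2)}$ on $\mathcal B$. The set $\mathcal E$ is obtained from $\mathcal B$ by multiplying the $i$th coordinate by $(u/(\mu_it))^{1/2}$. Hence

$$
\frac{\Pr(Z\in\mathcal E)}{\Pr(Z\in\mathcal B)}\le e^{nt/(2\sigma^2)}\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal B}=\Big(\frac{e^{t/\sigma^2}u}{g_nt}\Big)^{n/2},
$$

which proves (3). ∎

**Proof of Theorem 2.** Let $N=n-m$, and put $\ell_{ij}=(x_i-x_{i-j})/j$ for $m<i\le n$ and $1\le j\le m$. Let $B_i$ be the normalized B-spline of order $m$ with knots $x_{i-m},\dots,x_i$. Then (de Boor, 2001)

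$$
B_i\ge0,\qquad \sum_iB_i\le1,\qquad \int B_i=\ell_{im},\qquad m!\,\ell_{im}[x_{i-m},\dots,x_i]h=\int B_ih^{(m)},
$$

where the brackets denote a divided difference. Applying the Cauchy–Schwarz inequality with weight $B_i$ and summing gives

$$
\sum_{i>m}\ell_{im}\big(m!\,[x_{i-m},\dots,x_i]h\big)^2\le\|h^{(m)}\|_{L_2}^2. \tag{10}
$$

Inequalities of this kind are classical; see de Boor (1975).

Let $K_0$ be the principal submatrix of $\kappa K$ on the last $N$ indices. Apply (10) to functions vanishing at $x_1,\dots,x_m$. By (1), it shows that $K_0-L^TL$ is positive semidefinite, where the $N\times N$ matrix $L$ is defined by

$$
(Lz)_i=m!\,(n\kappa\ell_{im})^{1/2}[x_{i-m},\dots,x_i]z,\qquad z_1=\dots=z_m=0.
$$

This matrix is lower triangular, and $L_{ii}^2=n\kappa\,\ell_{im}^{-1}\prod_{j<m}\ell_{ij}^{-2}$.

For each $j$ we have $\sum_i\ell_{ij}\le b-a$, because each gap between design points is counted at most $j$ times in $\sum_i(x_i-x_{i-j})$. The arithmetic–geometric mean inequality therefore gives $\prod_i\ell_{ij}\le((b-a)/N)^N$. By Cauchy's interlacing theorem and $\kappa=(b-a)^{2m-1}$,

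$$
g_n^n\ge\det K_0\ge\prod_iL_{ii}^2\ge(nN^{2m-1})^N.
$$

Thus $g_n\ge(1+o(1))n^{2m}$, and the last assertion follows from (4). ∎

**Proof of Theorem 3.** Let $(w,t)$ be either $(DR_W,DR_T)$ or $(D\min EW,D\min ET)$. In both cases

$$
t\to0,\qquad s/t\to0,\qquad w/t\le(1+o(1))Hs^{-q}. \tag{11}
$$

For the first pair this is immediate from (7). For the second it is checked below.

Put $\rho_n=H\sigma^{-2q}\gamma_n=Hs^{-q}/g_n^*(d)$, which tends to $0$. Apply Theorem 1 with $\theta t$ in place of $t$, where $0<\theta\le1$. By (11) and the admissibility of $d$, there is a sequence $\eta_n\to0$, independent of $\theta$, such that

$$
\left(\frac{\Pr(V\le w)}{\Pr(T(0^+)\le\theta t)}\right)^{2/n}
\le4^{1/n}e^{t/\sigma^2}\,\frac{w/t+2ms/t}{\theta g_n}
\le\frac{(1+\eta_n)\rho_n}{\theta}.
$$

Taking $\theta=1$ and using (4) gives (9) for the first pair, and the bound on $P_V/P_T$ for the second. Taking $\theta=(1+\eta_n)\rho_n$ for the second pair makes the right-hand side equal to $1$. This is (8), with $\tilde H=(1+\eta_n)H$.

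It remains to check (11) for the minimum risks. The function

$$
b^2(\lambda)=n^{-1}\sum_i\Big(\frac{\lambda\tau_i}{1+\lambda\tau_i}\Big)^2(U^T\mathbf f)_i^2
$$

is nondecreasing. For $\lambda>1/\ln n$ and large $n$, it follows that $ET(\lambda)\ge b^2(1/\ln n)>R_T$. Together with (6), this gives

$$
(1+o(1))R_T\le\min ET\le ET(1/\ln n)\to0,
$$

which proves the first two parts of (11).

The minimum $R_W$ is attained at a point $\lambda_W$ of order $n^{-2m/(2m(r+1)+1)}$. Comparing exponents shows that $\lambda_W\in I_n$ for large $n$, unless $m=1$ and both Case B and A4(a) hold. When $\lambda_W\in I_n$, (6) gives $\min EW\le(1+o(1))R_W$, and the third part follows from (7).

In the exceptional case, $\lambda_W$ is of order $s^q$ with $q=2/(2p+1)\ge2/5$, so $\lambda_W=o(\alpha_n)$. The bias term in (6) then dominates at $\alpha_n$, and

$$
\min EW\le EW(\alpha_n)\sim c_1\alpha_n^{p-1},\qquad \min ET\ge b^2(\alpha_n)\sim c\alpha_n^p.
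$$

Hence $w/t=O(1/\alpha_n)=o(s^{-q})$, and (11) holds in this case too. ∎
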